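# Orthogonalized Updates Dither Themselves: A Smoothed Analysis of Nearest Rounding in Manifold-Constrained Training

Claude

*Autonomous unpublished manuscript*

## Abstract

An et al. observed that norm-constrained Muon trains well with BF16 weights, without a master copy, stochastic rounding or error feedback. They attribute this to a controlled update-to-weight ratio. The ratio alone is not enough at large width: in a $p\times p$ layer, aligned rounding errors have $\sqrt p$ times the spectral norm of independent ones.

We prove that orthogonalization can remove this factor. Let the momentum be an incoherent matrix plus isotropic Gaussian noise, which may be arbitrarily small relative to the leading singular values. Apply the exact matrix sign and round the weights to nearest on a uniform grid. At a fixed incoherence level, suppose the update-to-weight ratio exceeds the relative grid spacing by a large constant times $\sqrt{\log p}$. Then the rounding error splits into a bounded number of blocks, each close in total variation to a matrix of independent uniform variables.

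We deduce a convergence theorem on the Frobenius sphere for spectrally smooth losses whose stochastic gradients have a Gaussian component of fixed size relative to their rows and columns. With only the weights rounded, an average of $O(\log(1/\epsilon)+\log\log p)$ bits per weight gives $\epsilon$-stationarity up to the Gaussian noise level. Without the noise, or with momentum SGD or sign descent, steps of spectral norm at most one can need about $\frac12\log_2p$ bits to move at all.

## 1 Introduction

Low-precision training usually keeps a high-precision copy of the weights, because rounding to nearest erases small updates [1, 2]. The standard substitutes are stochastic rounding [3, 4] and error feedback [5]. An, Li, Goldfarb and Ma [6] found that a manifold constraint can do much of the same job. In their experiments, BF16 storage raised the validation loss of Muon [7] by about $1$. For their Frobenius-constrained optimizer MACRO, the increase was about $0.02$.

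Their explanation is that the constraint fixes the ratio $\eta$ of update size to weight size, so a typical entry of the update survives rounding. This leaves two difficulties.

First, the useful part of an update can be far smaller than its typical entry. Take a $p\times p$ layer with weight entries of size $p^{-1/2}$ and gradient $\mathbf 1\mathbf 1^\top/p$. The component of the update along the gradient has entries $\eta/p$. At any fixed precision, these fall below the grid spacing as the width grows.

Second, Muon is designed for losses that are smooth in the spectral norm. Entrywise errors of relative size $u$ can have spectral norm of order $u\sqrt p$, while the update has spectral norm $\eta$. Both difficulties suggest that every doubling of the width costs half a bit.

> *Must the weight precision of manifold-constrained training grow in this way with the width?*

We show that it need not, if the gradient has a Gaussian component and its large singular vectors are spread over many coordinates. The matrix sign raises the small singular values of the noise to one. The amplified noise then acts as a dither, which carries the signal through the rounding step. Our contributions are as follows.

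1. **Self-Dithering Effect (Section 4.1).** Our main result, Theorem 2, describes the joint law of the rounding errors on a uniform grid. For Gaussian-perturbed incoherent momentum, and above a threshold on $\eta/u$, the errors are nearly independent and uniform within each of boundedly many blocks. The resulting bounds on bias and spectral norm survive MACRO's tangent projection.

2. **Convergence without Master Weights (Section 3).** Under spectral smoothness and a row and column bound on the stochastic gradients relative to their Gaussian component, the precision needed on the Frobenius sphere depends on the width only through $O(\log\log p)$ bits. The theorem covers MuonH [8] on scale-invariant losses with any momentum, and MACRO without momentum.

3. **Width Effect (Section 4.2).** On one loss satisfying these assumptions, removing the noise, or using momentum SGD or sign descent, restores the cost of about $\frac12\log_2p$ bits. This holds for all steps of spectral norm at most one.

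4. **Nonuniform Grids (Section 4.3).** For general grids, including floating point on a bounded range, we prove a weaker one-step bound under unprojected noise. It lowers the required ratio $\eta/u$ from order $p^{1/2}$ to order $p^{1/4}$.

Related works are discussed in Appendix A, and all proofs are in Appendix B.

## 2 Notation and Preliminaries

**Notation.** Matrices are real and $p\times n$ with $p\ge n\ge4$; wide layers are handled by transposition. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $s_k(\cdot)$ for singular values. If $X=U\,\mathrm{diag}(s)V^\top$ is a compact singular value decomposition, then $\operatorname{msign}(X)=UV^\top$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

Throughout, $Z$ has independent $\mathcal N(0,1/p)$ entries. We use the standard bounds $\mathbb E\|Z\|_2\le2$, $\operatorname{Var}\|Z\|_2\le1/p$ and $\mathbb P(\|Z\|_2>3)\le e^{-p/2}$.

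**Manifold constraint.** After rescaling, the Frobenius sphere is $\mathcal M=\{W:\|W\|_F=\sqrt n\}$. Its retraction and tangent projection are
$$\mathcal P_{\mathcal M}(X)=\sqrt n\,X/\|X\|_F,\qquad \mathrm{proj}_W(X)=X-\langle X,W\rangle W/n .$$

**Rounding.** The map $Q$ rounds every entry to the nearest point of $h\mathbb Z$, with a fixed rule for ties. Weights in $\mathcal M$ have root-mean-square entry $p^{-1/2}$. For a step size $\eta$, put
$$u=h\sqrt p,\qquad \Lambda=\eta/u .$$
Thus $u$ is the relative grid spacing, and $\Lambda$ is the typical entry of an update measured in grid cells.

**Definition 1 (Incoherence).** Let $K\ge1$. Consider the singular values of $S$ that exceed $K$, and the orthogonal projectors onto the corresponding left and right singular subspaces. We call $S$ *$K$-incoherent* if all diagonal entries of both projectors are at most $1/100$.

This places no bound on $\|S\|_2$. For $n\ge100$, every multiple of $\mathbf 1\mathbf 1^\top$ is $1$-incoherent. The left projector is at most $SS^\top/K^2$ in the semidefinite order, and the right one is at most $S^\top S/K^2$. Therefore
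$$\text{if all rows and columns of }S\text{ have norm at most }K/10,\text{ then }S\text{ is }K\text{-incoherent.}\tag{1}$$

## 3 Rounded Training Algorithm and Convergence

We minimize a loss $\mathcal L$ over $\mathcal M$. Put $f=\mathcal L\circ\mathcal P_{\mathcal M}$. This function is scale-invariant, and on $\mathcal M$ its gradient is the Riemannian gradient of $\mathcal L$.

> **Algorithm 1 (Constrained Muon with nearest rounding).** Input: $W_0\in\mathcal M$, $\eta>0$ and $\beta\in[0,1)$. Set $M_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Draw a stochastic Riemannian gradient $G_t$ at $W_t$.
> 2. Set $M_t=\beta M_{t-1}+(1-\beta)G_t$ and $O_t=\operatorname{msign}(M_t)$.
> 3. Round: $\widetilde W_{t+1}=Q(W_t-\eta O_t)$.
> 4. Retract: $W_{t+1}=\mathcal P_{\mathcal M}(\widetilde W_{t+1})$.

Apart from the rounding, this is MuonH [8] when the sample losses are scale-invariant. For $\beta=0$ it is MACRO-fro [6]. With momentum, MACRO projects the buffer instead of the gradients; Corollary 1 covers individual steps of that variant.

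**Storage.** The weights are determined by the integer matrix $\widetilde W_{t+1}/h$, so the retraction is only a per-tensor scale. For $u\le\eta\le1/4$, this integer matrix has Frobenius norm at most $1.5\sqrt{pn}/u$. By volume comparison, there are at most $\big(\sqrt{2\pi e}\,(1.5/u+1/2)\big)^{pn}\le(8/u)^{pn}$ such matrices. Hence
$$\log_2(1/u)+3\ \text{ bits per weight suffice on average.}\tag{2}$$
The constraint both bounds the storage and keeps the update-to-weight ratio equal to $\eta$.

**Assumption 1.** The function $f$ is $C^2$ away from the origin. Whenever $\|W\|_F\ge\sqrt n/2$,
$$\|\nabla f(W)\|_*\le L,\qquad\|\nabla^2f(W)[X]\|_*\le L\|X\|_2\quad\text{for all }X .$$

**Assumption 2.** For some $\sigma>0$ and $B\ge1$,
$$G_t=\nabla f(W_t)+\xi_t+\sigma\,\mathrm{proj}_{W_t}(Z_t),$$
where the following hold.

- $Z_t$ is a copy of $Z$, independent of the past and $\xi_t$ jointly.
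- $\xi_t$ is tangent to $\mathcal M$ at $W_t$. Given the past, $\mathbb E\xi_t=0$ and $\mathbb E\,\xi_t^\top\xi_t\preceq\Sigma^2$ for a fixed matrix $\Sigma\succeq0$.
- Every row and column of $\nabla f(W_t)+\xi_t$ has norm at most $B\sigma$.

The term $\xi_t$ is ordinary minibatch noise and need not be Gaussian or isotropic. The Gaussian term is a perturbation in the sense of smoothed analysis [9], and $1/B$ is its relative size. In a square layer with gradient entries of order $1/p$, as under the spectral scaling of [10], a perturbation with entries of size $\nu/p$ gives $B=O(1/\nu)$ and $\sigma=\nu/\sqrt p$.

We measure stationarity by the nuclear norm above the noise level,
$$\Gamma_\sigma(G)=\sum_k\big(s_k(G)-6\sigma\big)_+ .$$
It is at least $\|G\|_2-6\sigma$, and at least $\|G\|_*-6\sigma\operatorname{rank}G$.

**Theorem 1 (Convergence under nearest rounding).** Let Assumptions 1 and 2 hold and let $\eta\le1/4$. Put
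$$\Delta=f(W_0)-\inf f,\qquad K=\frac{10(B+3)}{1-\beta},\qquad H=\Big\lceil\frac{\log(n/\eta)}{1-\beta}\Big\rceil .$$
If $\Lambda\ge C_0K^{13}\sqrt{\log p}$ and $T\ge\max\{H,1/\eta\}$, then Algorithm 1 satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma_\sigma\big(\nabla f(W_t)\big)\le\frac{\Delta}{\eta T}+C\Big(L\eta H+\sqrt{1-\beta}\,\operatorname{tr}\Sigma+\sigma\Big).$$

The right side does not involve $u$. Suppose that $L$, $\Delta$, $\operatorname{tr}\Sigma$ and $B$ are bounded. For $\epsilon\le1/4$, choose
$$1-\beta=\epsilon^2,\qquad\eta=\epsilon^3/\log(n/\epsilon),\qquad T=\lceil1/(\epsilon\eta)\rceil .$$
The bound becomes $O(\epsilon+\sigma)$ after $O(\epsilon^{-4}\log(n/\epsilon))$ steps. By (2), the weights take $O(\log(1/\epsilon)+\log\log p)$ bits each.

## 4 Effects of Orthogonalization on Rounding

Fix any matrix $W$. For a momentum matrix $X$, the rounding error of one step is
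$$\mathcal E(X)=Q\big(W-\eta\operatorname{msign}X\big)-\big(W-\eta\operatorname{msign}X\big).$$
The entrywise bound $|\mathcal E_{ij}|\le h/2$ gives only $\|\mathcal E\|_2\le\eta\sqrt n/(2\Lambda)$.

### 4.1 Self-Dithering Effect: Interplay with Gradient Noise

The matrix sign ignores positive scalar factors, so we normalize the noise to be $Z$.

**Theorem 2 (Self-dithering).** Let $S$ be $K$-incoherent.

**(a)** There are partitions of the rows and of the columns, each into at most $300$ parts and depending only on $S$ and $K$, with the following property. On every resulting block, the law of $\mathcal E(S+Z)$ is within total variation distance
$$Cp^2\exp\big(-c\min\{\Lambda^2K^{-26},\,p\}\big)$$
of the law of independent entries uniform on $[-h/2,h/2]$.

**(b)** Suppose that $\Lambda\ge C_0K^{13}\sqrt{\log p}$. Let $\Theta$ be zero or any fixed matrix with $\|\Theta\|_F=1$, and put $\Phi=S+Z-\langle Z,\Theta\rangle\Theta$. Then
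$$\mathbb E\|\mathcal E(\Phi)\|_2^2\le C\eta^2\Big(\frac1{\Lambda^2}+\frac1p\Big),\qquad\|\mathbb E\,\mathcal E(\Phi)\|_F\le\frac{C\eta}{K\sqrt p}.$$

Part (a) concerns each block separately and makes no claim of independence between blocks. It does not follow from a Gaussian approximation of the update. Even for a Haar orthogonal matrix, a square corner is asymptotically Gaussian in total variation only when its side is $o(\sqrt p)$ [11]. Here the blocks can have side proportional to $p$.

The proof uses a planar rotation that moves one entry of $\operatorname{msign}(S+Z)$ and fixes the other entries of its block. The rotation also fixes the large left singular directions of $S$. Its angle then has an explicit analytic density, whose smoothness does not depend on $\|S\|_2$. The theorem of Marcus, Spielman and Srivastava [12] supplies blocks for which this rotation is nondegenerate.

The matrix $\Theta$ in part (b) can be the unit normal of the Frobenius sphere, or of the spectral sphere at a smooth point. On the Frobenius sphere we obtain the usual descent inequality, with one extra term that vanishes with the width.

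**Corollary 1 (Rounded descent step).** Let Assumption 1 hold, $\eta\le1/4$ and $\Lambda\ge C_0K^{13}\sqrt{\log p}$. Let $W\in\mathcal M$, let $S$ be $K$-incoherent, and put $O=\operatorname{msign}(S+\mathrm{proj}_WZ)$. Then
$$\mathbb Ef\big(Q(W-\eta O)\big)\le f(W)-\eta\,\mathbb E\langle\nabla f(W),O\rangle+CL\eta^2+\frac{C\eta\|\nabla f(W)\|_F}{K\sqrt p}.$$

This applies to any MACRO-fro step, with any momentum, at which the projected buffer without its fresh Gaussian term is $K$-incoherent in units of $(1-\beta)\sigma$.

> **Key Takeaway:** For incoherent momentum with a Gaussian component, an update-to-weight ratio above the threshold gives nearest rounding two benefits of stochastic rounding. The bias is negligible, and the spectral norm of the error carries no factor $\sqrt p$.

### 4.2 Width Effect: Interplay with the Optimizer

Let $p=n$ be even and let $1/u$ be an integer. Consider
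$$f(W)=\arctan\frac{\mathbf 1^\top W\mathbf 1}{\sqrt p\,\|W\|_F},\qquad\xi_t=0,\qquad\sigma=\frac1{4\sqrt p}.\tag{3}$$
Let $W_0$ have entries $\pm p^{-1/2}$ that sum to zero. It lies on the grid and on $\mathcal M$, and $\nabla f(W_0)=\mathbf 1\mathbf 1^\top/p$ has spectral norm one.

**Proposition 1 (Noise, orthogonalization and the ratio all matter).**

**(a)** Problem (3) satisfies Assumptions 1 and 2 with $L\le C$, $\Delta\le\pi/2$, $\Sigma=0$ and $B=6$.

**(b)** Let $u\ge C\sqrt{\log(pT)/p}$. In Algorithm 1, replace $\eta O_t$ by any multiple, of spectral norm at most one, of one of the following:

- $\operatorname{msign}(M_t)$, with the Gaussian term removed from all gradients;
- $M_t$, as in momentum SGD;
- the entrywise sign of $M_t$.

Then with probability at least $1-1/p$, we have $W_t=W_0$ for all $t\le T$.

**(c)** If $W$ lies on the grid and $\Lambda\le c/\sqrt{\log p}$, then $Q(W-\eta\operatorname{msign}Z)=W$ with probability at least $1-1/p$.

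The three methods in (b) therefore need
$$\log_2(1/u)\ge\tfrac12\log_2p-\tfrac12\log_2\log(pT)-C$$
in order to move. On the same problem, Theorem 1 gives any fixed accuracy with $O(\log\log p)$ bits as $p\to\infty$. Part (c) shows that, for fixed $K$, the threshold on $\Lambda$ is optimal up to a factor of order $\log p$.

> **Key Takeaway:** The noise directions that Muon amplifies do useful work. On problem (3) they save about half a bit per doubling of the width.

### 4.3 Nonuniform Grids: Interplay with Floating Point

**Proposition 2.** Let $Q$ round to nearest on any discrete subset of $\mathbb R$ that is unbounded in both directions and has gaps at most $h$. If $S$ is $K$-incoherent, then
$$\big(\mathbb E\|\mathcal E(S+Z)\|_2^2\big)^{1/2}\le C\eta\Big(\frac1\Lambda+\frac{K^{13}\sqrt n}{\Lambda^2}\Big).$$

For fixed $K$, the error is small relative to the update once $\Lambda\gg n^{1/4}$, whereas the entrywise bound needs $\Lambda\gg n^{1/2}$. If $\gamma/\sqrt p$ lies in the normal range of BF16, then on $[-\gamma/\sqrt p,\gamma/\sqrt p]$ BF16 rounding agrees with such a grid with $u=2^{-7}\gamma$. The proposition is a one-step statement, and we do not prove a convergence theorem for floating-point weights.

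## 5 Conclusions

A controlled update-to-weight ratio does not by itself protect a wide layer from nearest rounding. On a uniform grid it does so when combined with orthogonalization, incoherence and a Gaussian component in the gradient. The dependence of the weight precision on the width then drops from about $\frac12\log_2p$ bits to $O(\log\log p)$ bits.

We use the exact matrix sign and round only the weights. The bit count is an average under variable-length coding, and the learning rate must stay above the threshold. The constants and the power $K^{13}$ are not optimized, so the results describe scaling with width and do not predict the loss gap of a particular BF16 run.

## Appendix A. Related Works

**Low-precision training.** The closest work is [6]. It models one weight and one increment as independent Gaussians and computes how much of the increment is canceled. It does not study the rounding error as a matrix, or convergence under rounding. Tang, Li and Zou [13] prove convergence of quantized Muon from worst-case entrywise relative errors, with mantissa length logarithmic in the horizon and rank factors in the rate. The first case of Proposition 1(b) shows why entrywise error bounds alone cannot give our dependence on width. ECO [5] feeds rounding errors back into the momentum, and [4, 14] use stochastic rounding. The methods in [15, 16] quantize optimizer states.

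**Muon with errors and noise.** Shulgin et al. [17] analyze Muon under an assumed bound on the error of the update. Theorem 2 derives such a bound, in mean square, for rounding. The works [8, 18] study means and correlations of the polar update under isotropic Gaussian noise. Our momentum argument follows the pattern of [19], and the covariance condition in Assumption 2 comes from [20].

**Dither and random orthogonal matrices.** The Fourier criterion for uniform quantization error is classical [21, 22]. There the dither is added to the signal, while here the noise first passes through a nonlinear map that couples all entries. It is also classical that the polar factor of a shifted Gaussian matrix has a matrix von Mises–Fisher law given its positive factor [23]. Lemma 2 is a one-angle version of this fact. The subspace estimates in Lemma 1 are of the type introduced by Wedin [24].

## Appendix B. Theoretical Supplementary Materials

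### B.1 Choice of the Blocks

Theorem 2(a) and Proposition 2 are trivial for $p<200$ after enlarging $C$, so assume $p\ge200$. Put $X=S+Z$, $O=\operatorname{msign}(X)$, and
$$\mu=10(K+3),\qquad\lambda=10(\mu+3),\qquad A=2\lambda(\lambda+3)\le CK^2 .$$
Almost surely, $O$ has orthonormal columns.

Let $\mathcal U\subseteq\mathbb R^p$ be the left singular subspace of $S$ for singular values above $\lambda$. Let $\mathcal V\subseteq\mathbb R^n$ be the right singular subspace for singular values above $K$. We write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$, and $P_I$ for the projector onto the coordinate subspace $\mathbb R^I$. The diagonal entries of $P_{\mathcal U}$ and $P_{\mathcal V}$ are at most $1/100$. Hence $\dim\mathcal U\le p/100$ and $\dim\mathcal V\le n/100$.

We use [12, Corollary 1.5]. It states that if $\sum_iv_iv_i^\top$ is the identity and $\|v_i\|^2\le\delta$ for all $i$, then for every integer $r\ge1$ the indices split into $r$ parts $I$ with
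$$\Big\|\sum_{i\in I}v_iv_i^\top\Big\|_2\le(r^{-1/2}+\delta^{1/2})^2 .$$
Apply this with $r=100$ and $\delta=1/100$ to the vectors $P_{\mathcal U}e_i\in\mathcal U$, and to the vectors $P_{\mathcal V}e_j\in\mathcal V$. Then subdivide the parts. We obtain at most $300$ row parts $I$ and $300$ column parts $J$, with
$$\|P_{\mathcal U}P_I\|_2\le\tfrac15,\qquad\|P_{\mathcal V}P_J\|_2\le\tfrac15,\qquad|I|,|J|\le p/100 .\tag{4}$$
Fix a nonempty block $I\times J$.

**Lemma 1.** If $\|Z\|_2\le3$, then $\|P_{\mathcal U^\perp}Oy\|\ge0.9\|y\|$ for all $y\in\mathbb R^J$.

*Proof.* Let $\Pi$ and $\Pi'$ be the left and right singular projectors of $X$ for singular values above $\mu$. Then $\Pi O=O\Pi'$. Since $SS^\top\succeq\lambda^2P_{\mathcal U}$ and $X^\top X\succeq\mu^2\Pi'$,
$$\lambda\|(\mathrm{Id}-\Pi)P_{\mathcal U}\|_2\le\|(\mathrm{Id}-\Pi)S\|_2\le\mu+3,\qquad\mu\|\Pi'P_{\mathcal V^\perp}\|_2\le\|XP_{\mathcal V^\perp}\|_2\le K+3 .$$
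Consequently
$$\|P_{\mathcal U}OP_J\|_2\le\|P_{\mathcal U}(\mathrm{Id}-\Pi)\|_2+\|\Pi'P_{\mathcal V^\perp}\|_2+\|P_{\mathcal V}P_J\|_2\le0.4 .$$
The claim follows from $\|Oy\|=\|y\|$. ∎

### B.2 The Conditional Law of One Angle

Let $\mathbb P$ be the law of $X$ and let $\mathbb P_0$ be the law of $Z$. Then $d\mathbb P/d\mathbb P_0\propto e^{p\langle S,X\rangle}$. For a subspace $\mathcal N\subseteq\mathcal U^\perp$, let $\mathrm O(\mathcal N)$ be the group of orthogonal maps that fix $\mathcal N^\perp$ pointwise. It acts on $X$ from the left, and $\operatorname{msign}(RX)=R\operatorname{msign}(X)$. The event
$$\Omega=\{\|P_{\mathcal U^\perp}X\|_2\le\lambda+3\}$$
is invariant under this action and contains $\{\|Z\|_2\le3\}$.

We write a unit vector of $\mathcal N$ as $z=\cos\phi\,v+\sin\phi\,w$, with $v,w$ orthonormal, in one of two ways.

- **Type 1.** Fix an orthogonal splitting $\mathcal N=\mathcal N_0\oplus\mathcal N_1$ with dimensions $\ell\ge p/2$ and $\ell'\ge1$. Take $w\in\mathcal N_0$, $v\in\mathcal N_1$ and $\phi\in[0,\pi/2]$.
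- **Type 2.** Fix $v$. Take $w\perp v$ and $\phi\in[0,\pi]$. Put $\ell=\dim\mathcal N-1$ and $\ell'=1$, and assume $\ell\ge p/2$.

In both cases, if $z$ is uniform then $\phi$ is independent of $(v,w)$ and has density proportional to $\sin^{\ell-1}\phi\,\cos^{\ell'-1}\phi$.

**Lemma 2.** Let $z=z(X)\in\mathcal N$ be a unit vector with $z(RX)=Rz(X)$ for all $R\in\mathrm O(\mathcal N)$. Let $R_\phi$ be the rotation in the plane of $v,w$ that takes $v$ to $z$, and put $Y=R_\phi^{-1}X$. Under $\mathbb P$, given $(v,w,Y)$, the angle $\phi$ has density proportional to
$$\sin^{\ell-1}\phi\,\cos^{\ell'-1}\phi\;\exp\big(p\alpha\cos\phi+p\alpha'\sin\phi\big),\tag{5}$$
where $\alpha,\alpha'$ are functions of $(v,w,Y)$. The event $\Omega$ is determined by $Y$. On $\Omega$ we have $\alpha^2+\alpha'^2\le A^2$, and under the conditional law
$$\mathbb P(\sin\phi\le r)\le(C_1Ar)^\ell\quad(r>0),\qquad\mathbb E\sin^{-2k}\phi\le2(C_1A)^{2k}\quad(1\le k\le p/8).\tag{6}$$
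The same holds if $\mathbb P_0$ is replaced by any $\mathrm O(\mathcal N)$-invariant law and $\mathbb P$ by its normalized tilt by $e^{p\langle S,X\rangle}$.

*Proof.* Under $\mathbb P_0$, we may write $X=RX'$ with $R$ Haar-distributed on $\mathrm O(\mathcal N)$ and independent of $X'$. Given $X'$, the vector $z=Rz(X')$ is uniform. Given also $z$, the map $R_\phi^{-1}R$ is uniform among the elements of $\mathrm O(\mathcal N)$ that send $z(X')$ to $v$. This law does not depend on $\phi$. So $\phi$ is independent of $(v,w,Y)$ under $\mathbb P_0$.

Let $P$ be the projector onto the plane of $v,w$. Then
$$\langle S,R_\phi Y\rangle=\langle S,(\mathrm{Id}-P)Y\rangle+\langle PS,R_\phi PY\rangle .$$
The last term has the form $\alpha\cos\phi+\alpha'\sin\phi$, which gives (5). The plane lies in $\mathcal U^\perp$, and $\|P_{\mathcal U^\perp}S\|_2\le\lambda$. On $\Omega$, the last term is therefore at most $\|PS\|_F\|PY\|_F\le2\lambda(\lambda+3)=A$ for every real $\phi$. This gives $\alpha^2+\alpha'^2\le A^2$.

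For (6), first let $\phi\in[0,\pi/2]$. Write (5) as $\sin^{\ell-1}\phi\cos\phi$ times a remaining factor. On $[0,1/A]$, that factor varies by a ratio of at most $e^{2p}\le e^{4\ell}$. Hence, for $r\le\sin(1/A)$,
$$\mathbb P(\sin\phi\le r)\le e^{4\ell}\big(r/\sin(1/A)\big)^\ell\le(2e^4Ar)^\ell .$$
For larger $r$, the right side exceeds one. For Type 2, apply this argument to each half of $[0,\pi]$. Integrating the tail gives $\mathbb E\sin^{-2k}\phi\le(C_1A)^{2k}\ell/(\ell-2k)$, and $2k\le\ell/2$. ∎

**Lemma 3 (Transversality).** Put $\rho=cA^{-2}$. With probability at least $1-2e^{-p/2}$,
$$\operatorname{dist}(x+Oy,\ \mathcal U)\ge\rho\max\{\|x\|,\|y\|\}\qquad\text{for all }x\in\mathbb R^I,\ y\in\mathbb R^J .$$

*Proof.* Let $\mathcal N=\mathcal U^\perp$ and $\mathcal N_0=(\mathcal U+\mathbb R^I)^\perp$. By (4), $\ell=\dim\mathcal N_0\ge0.98p$ and $\ell'=|I|$. For a fixed unit vector $y\in\mathbb R^J$, apply Lemma 2 with Type 1 coordinates to the direction of $P_{\mathcal U^\perp}Oy$. Together with Lemma 1, this gives, for $3C_1Ar\le1$,
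$$\mathbb P\big(\|Z\|_2\le3,\ \|P_{\mathcal N_0}Oy\|\le2r\big)\le(3C_1Ar)^{p/2}.$$

The unit sphere of $\mathbb R^J$ has an $r$-net of size at most $(3/r)^{p/100}$. Take $r=(C_2A)^{-2}$ with $C_2$ large. The union bound over the net is then at most $e^{-p}$. So with the stated probability, $\|P_{\mathcal N_0}Oy\|\ge r\|y\|$ for all $y\in\mathbb R^J$.

On this event, the distance in the lemma is at least $r\|y\|$. By (4), it is also at least $0.9\|x\|-\|y\|$. Use the first bound when $\|y\|\ge\|x\|/2$ and the second otherwise. This proves the claim with $\rho=r/2$. ∎

### B.3 One Entry Given the Rest of Its Block

**Lemma 4.** Let $(i,j)\in I\times J$ and $D=C_3K^{13}$. There are a $\sigma$-field $\mathcal F$ and an event $\mathcal G\in\mathcal F$, with $\mathbb P(\mathcal G)\ge1-3e^{-p/2}$, such that the following hold.

- All other entries of $O$ in $I\times J$ are $\mathcal F$-measurable.
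- On $\mathcal G$, the entry $O_{ij}$ has a conditional density $q_{ij}$ given $\mathcal F$, and
$$\int|q_{ij}'|\le D\sqrt p,\qquad\Big|\int e^{\mathrm i\omega x}q_{ij}(x)\,dx\Big|\le\Big(\frac{D\sqrt{kp}}{|\omega|}\Big)^k\quad(\omega\ne0,\ 1\le k\le p/8).$$

*Proof.* **Isolating the entry.** Condition on the columns $Oe_l$ for $l\in J\setminus\{j\}$, and put
$$\mathcal N=\big(\mathcal U+\mathbb R^{I\setminus\{i\}}+O\,\mathbb R^{J\setminus\{j\}}\big)^\perp,\qquad m=\dim\mathcal N\ge0.97p .$$
Under $\mathbb P_0$, the matrix $O$ is uniform among matrices with orthonormal columns and is independent of $X^\top X$. The conditional law of $X$ under $\mathbb P_0$ is therefore $\mathrm O(\mathcal N)$-invariant. The conditional law under $\mathbb P$ is its tilt.

Let $a=P_{\mathcal N}e_i$ and $b=P_{\mathcal N}Oe_j$. By (4) and general position, both are nonzero almost surely. Apply Lemma 2 with Type 2 coordinates, $v=a/\|a\|$ and $z=b/\|b\|$. Let $\mathcal F$ be generated by the conditioned columns, $w$ and $Y$.

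We have $O=R_\phi\operatorname{msign}(Y)$, and $R_\phi$ fixes $\mathcal N^\perp$. Hence $P_{\mathcal N^\perp}Oe_j$ and $\|b\|$ are $\mathcal F$-measurable. So is $O_{lj}$ for $l\in I\setminus\{i\}$, because $e_l\in\mathcal N^\perp$. The remaining entry is
$$O_{ij}=\langle e_i,P_{\mathcal N^\perp}Oe_j\rangle+\|a\|\,\|b\|\cos\phi .\tag{7}$$
Put $\mathcal G=\Omega\cap\{\|a\|\ge\rho,\ \|b\|\ge\rho\}$. The norms of $a$ and $b$ are the distances from $e_i$ and $Oe_j$ to $\mathcal N^\perp$. Lemma 3 therefore gives the bound on $\mathbb P(\mathcal G)$.

On $\mathcal G$, the variable $x=\cos\phi$ has density
$$q(x)\propto(1-x^2)^{(m-3)/2}\exp\big(p\alpha x+p\alpha'\sqrt{1-x^2}\big).$$

**The derivative.** We have $|(\log q)''|\le2pA(1-x^2)^{-2}$, and $q'$ vanishes at $\pm1$. By Cauchy–Schwarz, integration by parts and (6),
$$\Big(\int|q'|\Big)^2\le\int q\,\big((\log q)'\big)^2=-\int q\,(\log q)''\le CpA^5 .\tag{8}$$

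**The Fourier transform.** By conjugation, assume $\omega>0$. The function $q$ extends holomorphically to the strip $|\operatorname{Re}\zeta|<1$ and tends to zero at $\pm1$. Deform $[-1,1]$ to the contour
$$\zeta(x)=x+\mathrm i\delta(1-x^2),\qquad0<\delta\le1 .$$
On this contour $1-\zeta^2=(1-x^2)\chi$, where $\chi=1+\delta^2(1-x^2)-2\mathrm i\delta x$. We have $\operatorname{Re}\chi\ge1$ and $|\chi|\le1+2\delta^2$. It follows that $1\le\operatorname{Re}\sqrt\chi\le1+\delta^2$. Since $\operatorname{Re}\zeta=x$,
$$|q(\zeta)|\le q(x)\,e^{p\delta^2+pA\delta^2},\qquad|e^{\mathrm i\omega\zeta}|=e^{-\omega\delta(1-x^2)},\qquad|\zeta'|\le3 .$$
Using $e^{-s}\le(k/s)^k$ and (6), we obtain
$$\Big|\int e^{\mathrm i\omega x}q(x)\,dx\Big|\le3e^{2pA\delta^2}\,\mathbb E\,e^{-\omega\delta\sin^2\phi}\le6e^{2pA\delta^2}\Big(\frac{kC_1^2A^2}{\omega\delta}\Big)^k .$$
With $\delta=\sqrt{k/(pA)}$, this is at most $(CA^{5/2}\sqrt{kp}/\omega)^k$.

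Finally, (7) rescales $x$ by a factor of at least $\rho^2$, and $A^{5/2}\rho^{-2}\le CK^{13}$. Applying this to (8) and to the last bound proves the lemma. ∎

### B.4 Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2(a).** Put $k=\lfloor\min\{(\Lambda/(eD))^2,\,p/8\}\rfloor$. If $k<2$, the claim is trivial for large $C$.

We have $\mathcal E_{ij}\equiv\eta O_{ij}-W_{ij}\pmod h$. Apply Lemma 4 at the frequencies $\omega=2\pi l\eta/h$, for nonzero integers $l$. On $\mathcal G$, the $l$-th Fourier coefficient of the conditional law of $\mathcal E_{ij}$ has modulus at most
$$\Big(\frac{D\sqrt k}{\Lambda|l|}\Big)^k\le e^{-k}l^{-2}.$$
Summing over $l$, this conditional law is within total variation distance $2e^{-k}$ of the uniform law.

Now order the entries of the block. The distance between their joint law and the product of uniform laws is at most the sum, over entries, of the expected distance between the uniform law and the law of that entry given the earlier ones. The earlier entries are $\mathcal F$-measurable. By convexity of total variation, each term is at most $2e^{-k}+3e^{-p/2}$. There are at most $p^2$ terms. ∎

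**Proof of Theorem 2(b).** If $\Lambda\ge Kp$, then $\|\mathcal E\|_F\le hp/2\le\eta/(K\sqrt p)$ always, and both claims follow. Otherwise $C_0K^{13}\le\Lambda<Kp$. For large $C_0$, this implies that $p$ is large, $K+4\le p$ and $h\ge\eta p^{-3}$.

By part (a) and a maximal coupling of each block, there is a random matrix $\mathcal E'$ such that each of its blocks has independent uniform entries and
$$\mathbb P\big(\mathcal E(X)\ne\mathcal E'\big)\le p^{-30}.$$
Put $g=\langle Z,\Theta\rangle$ and $\mathcal B=\{|g|\le p^{-20}\}$. Then $\mathbb P(\mathcal B)\ge p^{-20}$. The matrix $\Phi=X-g\Theta$ is independent of $g$, so conditioning on $\mathcal B$ does not change its law. We claim that
$$\mathbb E\big[\|\mathcal E(\Phi)-\mathcal E'\|_F^2\,\big|\,\mathcal B\big]\le Ch^2 .\tag{9}$$
The norm is always at most $hp$, so (9) is immediate for $\Theta=0$. Steps 1 and 2 prove it for $\|\Theta\|_F=1$.

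*Step 1: the least singular value of $\Phi$.* Fix a column $j$ and a unit vector $\theta$ with $\Theta e_j\in\mathbb R\theta$. The vector $(\mathrm{Id}-\theta\theta^\top)Ze_j$ is independent of the other columns of $\Phi$ and $\theta^\top\Phi e_j$ jointly. Choose, as a function of those other columns, a unit vector $w$ orthogonal to them. Put $r=\|(\mathrm{Id}-\theta\theta^\top)w\|$. Conditionally, $w^\top\Phi e_j$ is Gaussian with variance $r^2/p$.

To bound $r$ from below, fix a unit vector $y\in\mathbb R^n$ orthogonal to $\mathcal V$, $e_j$ and $\Theta^\top\theta$. Such a vector exists because $n\ge4$. Then $\theta^\top\Phi y$ is Gaussian with variance $1/p$. Outside an event of probability $Ce^{-p/2}$, we have $\|\Phi y\|\le K+4\le p$. Since $w\perp\Phi y$, we also have $|\theta^\top\Phi y|\le r\|\Phi y\|$. Hence $\mathbb P(r\le p^{-5})\le Cp^{-3}$.

It follows that column $j$ is within distance $p^{-9}$ of the span of the others with probability at most $Cp^{-3}$. The least singular value is at least $n^{-1/2}$ times the smallest of these distances. Thus
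$$\mathbb P\big(s_n(\Phi)<p^{-10}\big)\le Cp^{-2}.$$

*Step 2: few entries change their rounded value.* Suppose that $\mathcal B$ holds and $s_n(\Phi)\ge p^{-10}$. Put $O'=\operatorname{msign}(\Phi)$. Both $O$ and $O'$ have orthonormal columns, and $\langle X,O'-O\rangle\le0$. Therefore
$$\tfrac12s_n(\Phi)\|O'-O\|_F^2\le\langle\Phi,O'-O\rangle\le\langle\Phi-X,O'-O\rangle .$$
This gives $\|O'-O\|_F\le2p^{-10}$.

Call an entry *critical* if $|\mathcal E'_{ij}|\ge h/2-2\eta p^{-10}$. Each entry is critical with probability at most $4p^{-7}$. By independence within blocks, the probability that some block has six critical entries is at most $Cp^{-30}$. When $\mathcal E(X)=\mathcal E'$, every noncritical entry rounds to the same grid point for $X$ and for $\Phi$.

Given $\mathcal B$, we conclude that $\|\mathcal E(\Phi)-\mathcal E'\|_F\le2\eta p^{-10}+Ch\le Ch$, outside an event of conditional probability $Cp^{-2}$. This proves (9).

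*Step 3: conditioning costs little.* Let $F$ be fixed with $\|F\|_F=1$. Hoeffding's inequality on each block, followed by a union bound over $1/4$-nets of the unit spheres, gives
$$\mathbb P\big(|\langle F,\mathcal E'\rangle|>s\big)\le Ce^{-cs^2/h^2},\qquad\mathbb P\big(\|\mathcal E'\|_2>s\big)\le C\,9^{2p}e^{-cs^2/h^2}.\tag{10}$$
Conditioning on $\mathcal B$ multiplies these bounds by at most $p^{20}$. Integrating them yields
$$\|\mathbb E[\mathcal E'\mid\mathcal B]\|_F\le Ch\sqrt{\log p},\qquad\mathbb E\big[\|\mathcal E'\|_2^2\mid\mathcal B\big]\le Ch^2p .$$
By (9), the same bounds hold for $\mathcal E(\Phi)$. Finally, $h^2p=\eta^2/\Lambda^2$ and $h\sqrt{\log p}\le\eta/(K\sqrt p)$. ∎

**Proof of Proposition 2.** The function $Q(y)-y$ is the derivative of $-\frac12\operatorname{dist}(y,\text{grid})^2$, whose absolute value is at most $h^2/8$. Integration by parts and Lemma 4 give, on $\mathcal G$,
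$$\big|\mathbb E[\mathcal E_{ij}\mid\mathcal F]\big|\le\frac{h^2}{8}\cdot\frac{D\sqrt p}{\eta}\le\frac{hD}{\Lambda}.$$
Order each block, and let $\bar{\mathcal E}_{ij}$ be the conditional mean of $\mathcal E_{ij}$ given the earlier entries of its block. By Jensen's inequality,
$$\mathbb E\|\bar{\mathcal E}\|_F^2\le pnh^2\big(D^2/\Lambda^2+3e^{-p/2}\big).$$
Within a block, the entries of $\mathcal E-\bar{\mathcal E}$ are martingale differences bounded by $h$. Azuma's inequality gives (10) for this matrix, so $\mathbb E\|\mathcal E-\bar{\mathcal E}\|_2^2\le Ch^2p$. Combine the two bounds and substitute $h\sqrt p=\eta/\Lambda$. ∎

### B.5 Proofs of Corollary 1 and Theorem 1

**Proof of Corollary 1.** Write $\widetilde W=Q(W-\eta O)=W-\eta O+\mathcal E$. Since $u\le\eta\le1/4$, we have $\|\widetilde W-W\|_F\le(\eta+u/2)\sqrt n\le\sqrt n/2$. So Assumption 1 applies along the segment from $W$ to $\widetilde W$, and
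$$f(\widetilde W)\le f(W)-\eta\langle\nabla f(W),O\rangle+\langle\nabla f(W),\mathcal E\rangle+L\eta^2+L\|\mathcal E\|_2^2 .\tag{11}$$
Take expectations and apply Theorem 2(b) with $\Theta=W/\sqrt n$. ∎

**Lemma 5.** If $N=\sigma'Z$ with $0\le\sigma'\le\sigma$, then $\mathbb E\|G+N\|_*-\mathbb E\|N\|_*\ge\Gamma_\sigma(G)$ for every fixed $G$.

*Proof.* By orthogonal invariance, take $G$ diagonal with decreasing nonnegative entries. The function $G\mapsto\mathbb E\|G+N\|_*$ is convex and is unchanged when diagonal entries change sign. So it does not increase if we replace $G$ by the matrix $G_r$ that keeps only the first $r$ diagonal entries.

Split the rows and the columns after index $r$. The nuclear norm of a matrix is at least the sum of the nuclear norms of its two diagonal blocks. Deleting $r$ rows and $r$ columns of $N$ lowers its nuclear norm by at most $2r\|N\|_2$. Hence
$$\|G_r+N\|_*\ge\sum_{k\le r}s_k(G)+\|N\|_*-3r\|N\|_2 .$$
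Use $\mathbb E\|N\|_2\le2\sigma$ and maximize over $r$. ∎

**Proof of Theorem 1.** Write $\nabla_t=\nabla f(W_t)$, $\Theta_t=W_t/\sqrt n$ and $g_t=\langle Z_t,\Theta_t\rangle$. Let $\mathcal E_t$ be the rounding error at step $t$. For fixed $t$, put $a_s=(1-\beta)\beta^{t-s}$.

*Step 1: the momentum is incoherent with high probability.* We have $M_t=(1-\beta)\sigma\,(S_t+Z_t-g_t\Theta_t)$, where
$$(1-\beta)S_t=\sum_{s\le t}a_s\frac{\nabla_s+\xi_s}{\sigma}+\sum_{s<t}a_s(Z_s-g_s\Theta_s).$$
The pair $(S_t,W_t)$ is independent of $Z_t$. The rows and columns of the first sum have norm at most $B$. The second sum has spectral norm at most $2+\sum_sa_sY_s$, where $Y_s=(\|Z_s\|_2-2)_++|g_s|$ satisfies $\mathbb EY_s^2\le4/p$. By Jensen's and Markov's inequalities, $\sum_sa_sY_s\le1$ with probability at least $1-4/p$. On this event, (1) shows that $S_t$ is $K$-incoherent.

There we apply Theorem 2(b) conditionally on $(S_t,W_t)$. On the complement we use $\|\mathcal E_t\|_F\le hp\le\eta\sqrt p/K$. Assumption 2 and Jensen's inequality also give $\|\nabla_t\|_F\le\sqrt nB\sigma$. Together these imply
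$$\mathbb E\|\mathcal E_t\|_2^2\le C\eta^2,\qquad|\mathbb E\langle\nabla_t,\mathcal E_t\rangle|\le C\sigma\eta .$$
By (11) and scale invariance,
$$\eta\,\mathbb E\langle\nabla_t,O_t\rangle\le\mathbb Ef(W_t)-\mathbb Ef(W_{t+1})+C(L\eta^2+\sigma\eta).\tag{12}$$

*Step 2: the gradient moves slowly.* Scale invariance gives $\nabla_{t+1}=(\|\widetilde W_{t+1}\|_F/\sqrt n)\,\nabla f(\widetilde W_{t+1})$. The scalar factor differs from one by at most $\|\widetilde W_{t+1}-W_t\|_2$. Hence
$$\mathbb E\|\nabla_{t+1}-\nabla_t\|_*\le2L\,\mathbb E\|\widetilde W_{t+1}-W_t\|_2\le CL\eta .\tag{13}$$

*Step 3: the update aligns with the gradient.* Let $t\ge H$ and $\tau=t-H$, and put $N_t=\sigma\sum_{s=\tau}^ta_sZ_s$. This matrix is independent of $\nabla_\tau$ and has the law required by Lemma 5. Write $M_t=\nabla_\tau+N_t+F_t$, where
$$F_t=\Big(\sum_{s\le t}a_s\nabla_s-\nabla_\tau\Big)+\sum_{s\le t}a_s\xi_s-\sigma\sum_{s\le t}a_sg_s\Theta_s+\sigma\sum_{s<\tau}a_sZ_s .$$
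Note that $\beta^H\le\eta/n$. We bound the expected nuclear norms of the four terms.

- The first is at most $CL\eta H+2L\beta^H$, by (13).
- The second is at most $\sqrt{1-\beta}\,\operatorname{tr}\Sigma$. This follows from orthogonality of martingale differences and the concavity bound $\mathbb E\|F\|_*\le\operatorname{tr}\big((\mathbb EF^\top F)^{1/2}\big)$.
- The third is at most $\sigma$, since $\|\Theta_s\|_*\le\sqrt n$ and $\mathbb E|g_s|\le p^{-1/2}$.
- The fourth is at most $\sigma\beta^Hn\le\sigma$, since $\mathbb E\|Z\|_*\le n$.

Since $\langle M_t,O_t\rangle=\|M_t\|_*$ and $\|O_t\|_2\le1$,
$$\langle\nabla_\tau,O_t\rangle\ge\|M_t\|_*-\|N_t+F_t\|_*\ge\|\nabla_\tau+N_t\|_*-\|N_t\|_*-2\|F_t\|_* .$$
Lemma 5 and (13) now give
$$\mathbb E\langle\nabla_t,O_t\rangle\ge\mathbb E\,\Gamma_\sigma(\nabla_{t-H})-C\big(L\eta H+\sqrt{1-\beta}\,\operatorname{tr}\Sigma+\sigma\big).\tag{14}$$

*Step 4: summation.* Sum (12) over $0\le t<T+H$. Use (14) for $t\ge H$, and $\langle\nabla_t,O_t\rangle\ge-L$ for $t<H$. Divide by $\eta T$. The theorem follows because $T+H\le2T$ and $LH/T\le L\eta H$. ∎

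### B.6 Proof of Proposition 1

**(a)** Write $f=\arctan x$, with $x(W)=(\mathbf 1^\top W\mathbf 1/p)\cdot\sqrt p/\|W\|_F$. The linear factor has norm one with respect to the spectral norm. For $\|W\|_F\ge\sqrt p/2$, the first two derivatives of $\log\|W\|_F$ are bounded by $C$ with respect to the spectral norm, because $\|X\|_F\le\sqrt p\|X\|_2$. So the first two derivatives of $x$ are bounded by $C(1+|x|)$. The functions $(1+|x|)\arctan'x$ and $(1+|x|)^2\arctan''x$ are bounded, which gives $L\le C$. Also $f(W_0)=0$, so $\Delta\le\pi/2$.

On $\mathcal M$,
$$\nabla f(W)=\frac{\mathbf 1\mathbf 1^\top-xW}{p(1+x^2)} .$$
Its rows and columns have norm at most $1.5/\sqrt p=6\sigma$.

**(b)** As long as the iterate has not moved, $M_t$ is a positive multiple of $\mathbf 1\mathbf 1^\top+N_t/4$. Here $N_t$ is a fixed convex combination of the matrices $\sqrt p\,\mathrm{proj}_{W_0}Z_s$, so it is centered Gaussian with covariance at most the identity. Since $u\le1$, the hypothesis gives $\log(pT)\le p/C^2$. By Gaussian concentration and a union bound, with probability at least $1-1/p$,
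$$\max_{i,j}|(N_t)_{ij}|\le C_4\sqrt{\log(pT)}\quad\text{and}\quad\|N_t\|_F\le2p\qquad\text{for all }t<T .$$

On this event, $\mathbf 1\mathbf 1^\top+N_t/4$ has spectral norm at least $p/2$. At most $p^2/4$ of its entries are nonpositive. Its entrywise sign therefore has entry sum at least $p^2/2$, and so spectral norm at least $p/2$. Without noise, its matrix sign is $\mathbf 1\mathbf 1^\top/p$.

In all three cases, a multiple of spectral norm at most one has entries of size at most $C_5\sqrt{\log(pT)}/p$. For large $C$, this is less than $h/2=u/(2\sqrt p)$. Rounding returns $W_0$, and the claim follows by induction.

**(c)** Each column of $\operatorname{msign}(Z)$ is uniform on the unit sphere. With probability at least $1-1/p$, all entries therefore have size at most $C\sqrt{\log p/p}$. The entries of the update then have size at most $C\Lambda h\sqrt{\log p}$, which is less than $h/2$ for small $c$. ∎
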